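\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.3in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{introtheorem}{Theorem}
\renewcommand{\theintrotheorem}{\Alph{introtheorem}}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{assumption*}{Assumption}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\E}{\mathcal E}
\newcommand{\HH}{\mathcal H}
\newcommand{\ox}{\otimes}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\sand}[1]{D^{\min}_{#1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
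\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Sufficiency of minimal R\'enyi divergences\\ for typical finite-dimensional dichotomies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Galke, van Luijk and Wilming proved that classical dichotomies with equal R\'enyi divergences are interconvertible. They conjectured the same for quantum dichotomies, the minimal (sandwiched) R\'enyi divergences and positive trace-preserving maps.
We determine exactly when two finite-dimensional dichotomies $\rho\ll\sigma$ have the same minimal R\'enyi divergences, and we derive two extensions of the classical theorem.
First, only one of the two dichotomies has to be classical: the other may be any finite-dimensional quantum dichotomy.
Second, let $\sigma$ be an invertible state in dimension $d\ge2$ whose eigenvalue ratios $s_2/s_1,\dots,s_d/s_1$ are multiplicatively independent, which holds for almost every state, and let $\rho$ be uniformly random.
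With probability at least $1-(3/4)^{\lfloor (d-1)/3\rfloor}$, the conjecture holds for $(\rho,\sigma)$ and every second dichotomy of any finite dimension.
The probability is one if $d\le3$ or if the second dichotomy is restricted to dimension below $2d$.
For such $\sigma$, if $(\rho,\sigma)$ is irreducible and real in the eigenbasis of $\sigma$, the conclusion always holds, even with quantum channels.
The bound $2d$ is optimal for $d=4$, and the first extension fails on infinite-dimensional algebras.
\end{abstract}

\tableofcontents

\section{Introduction}

A binary statistical experiment, or \emph{dichotomy}, is a pair $(\rho,\sigma)$ of states of a classical or quantum system. We always assume $\rho\ll\sigma$, which for density matrices means that the support of $\sigma$ contains that of $\rho$. Two dichotomies are \emph{interconvertible}, written $(\rho,\sigma)\leftrightarrow(\rho',\sigma')$, if each is the image of the other under a channel. We write $\leftrightarrow_P$ if positive trace-preserving maps are allowed in place of channels.

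Data processing forces interconvertible dichotomies to have equal divergences. Galke, van Luijk and Wilming \cite{GLW} proved a converse for classical systems, their \emph{sufficiency theorem}: for probability densities $p_i\ll q_i$ on $\sigma$-finite measure spaces and $a<b$,
\begin{equation}\label{eq:GLW}
 D_\alpha(p_1,q_1)=D_\alpha(p_2,q_2)<\infty\ \ \forall\alpha\in(a,b)\quad\Longrightarrow\quad(p_1,q_1)\leftrightarrow(p_2,q_2).
\end{equation}
The reason is that the R\'enyi divergences $D_\alpha$ determine the law of $dp/dq$ under $q$, and this law is a normal form for $(p,q)$.

In this paper we extend \eqref{eq:GLW} to non-commuting states. We use the \emph{minimal} (or \emph{sandwiched}) R\'enyi divergences \cite{ML,WWY}
\[
 \sand\alpha(\rho,\sigma)=\frac{1}{\alpha-1}\log Q_\alpha(\rho,\sigma),\qquad
 Q_\alpha(\rho,\sigma)=\tr\Big[\big(\sigma^{\frac{1-\alpha}{2\alpha}}\rho\,\sigma^{\frac{1-\alpha}{2\alpha}}\big)^\alpha\Big].
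\]
We say that two dichotomies have \emph{equal divergences} if their $\sand\alpha$ agree on a non-empty open subinterval of $(0,\infty)$. Since $\sand\alpha$ is invariant under transposition, one cannot expect channels in general. The conjecture of \cite{GLW} is that equal divergences imply $\leftrightarrow_P$. It is verified there for two commuting pairs, for two pairs whose first states are pure, and for one pair of each kind.

Later work has approached the problem from two sides. Van Luijk and Wilming \cite{LW} characterized $\leftrightarrow_P$ in terms of Jordan algebras and proved recovery theorems for positive maps, which Jen\v{c}ov\'a and van Luijk \cite{JL} extended to von Neumann algebras. Such recovery theorems presuppose a map in one direction. Roy \cite{Roy} showed that pairs of invertible density matrices are determined up to channels by a much larger collection of additive divergences, with many members at each order. Our question is what the single function $\alpha\mapsto\sand\alpha(\rho,\sigma)$ determines when no map is given.

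Call an invertible state $\sigma$ with eigenvalues $s_1,\dots,s_d$ \emph{non-resonant} if $s_2/s_1,\dots,s_d/s_1$ are multiplicatively independent. Almost every state has this property. A dichotomy is \emph{irreducible} if only scalars commute with both states, and its \emph{dimension} is the rank of $\sigma$. We call $(\rho,\sigma)$ \emph{determined} if every finite-dimensional $(\rho',\sigma')$ with equal divergences satisfies $(\rho',\sigma')\leftrightarrow_P(\rho,\sigma)$. No genericity assumption and no bound on the dimension is imposed on $(\rho',\sigma')$. Our main result is:

\begin{introtheorem}[Sufficiency for typical dichotomies]\label{thm:A}
Let $\sigma$ be a non-resonant state on $\CC^d$, $d\ge2$.
\begin{enumerate}[(a)]
\item If $\rho$ is drawn from the uniform (Lebesgue) measure on density matrices, then $(\rho,\sigma)$ is determined with probability at least $1-(3/4)^{\lfloor(d-1)/3\rfloor}$.
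\item For almost every $\rho$, all dichotomies $(\rho',\sigma')$ of dimension less than $2d$ with equal divergences satisfy $(\rho',\sigma')\leftrightarrow_P(\rho,\sigma)$.
\item If $d\le3$, every irreducible $(\rho,\sigma)$ is determined.
\item If $(\rho,\sigma)$ is irreducible and $\rho$ is real in an eigenbasis of $\sigma$, then $(\rho,\sigma)$ is determined, and the interconverting maps can be chosen to be channels.
\end{enumerate}
\end{introtheorem}

Our second result says that \eqref{eq:GLW} needs classicality on one side only:

\begin{introtheorem}[One classical dichotomy suffices]\label{thm:B}
Let $p\ll q$ be probability densities on a $\sigma$-finite measure space, and let $(\rho,\sigma)$ be a finite-dimensional quantum dichotomy. If they have equal divergences, then $[\rho,\sigma]=0$ and $(\rho,\sigma)\leftrightarrow(p,q)$.
\end{introtheorem}

Thus no non-commuting finite-dimensional dichotomy has its minimal R\'enyi divergences reproduced by classical distributions. This was predicted in \cite{GLW}, supported numerically, and proved for pure $\rho$ under boundedness assumptions on $dp/dq$. A non-commuting qubit dichotomy always meets the hypotheses of Theorem~\ref{thm:A}(d). So the two theorems show that every qubit dichotomy is determined up to channels among dichotomies of all finite dimensions.

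Both results rest on a quantum counterpart of the classical normal form. Put $L=\sigma^{-1/2}\rho\sigma^{-1/2}$ and factor $\det(\lambda-L\sigma^u)$ into irreducible polynomials in $\lambda$ whose coefficients are exponential sums in $u$. Call two factors \emph{dilations} of each other if their roots differ by a factor $c^u$ with $c>0$, and give them relative weight $c$.

\begin{introtheorem}[Complete invariant; see Theorem~\ref{thm:invariant}]\label{thm:C}
Two finite-dimensional dichotomies have equal divergences if and only if each dilation class of irreducible factors, apart from the factor $\lambda$, has the same total weight for both.
\end{introtheorem}

For commuting states the classes are the values of the likelihood ratio, and the weights are their probabilities. The proof expands $Q_\alpha$ at $\alpha=0$ to all exponentially small orders. The leading term of this expansion was studied in \cite{AD,AH}.

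For non-resonant $\sigma$, the polynomial $\det(\lambda-L\sigma^u)$ encodes the principal minors of $\rho$. Matrices of the same size with equal principal minors are well understood \cite{ES,HL,Loewy,Ahm,CGGR}, and part (b) of Theorem~\ref{thm:A} uses this theory. The main difficulty in the other parts is that $(\rho',\sigma')$ may be much larger than $(\rho,\sigma)$, with a degenerate and resonant spectrum.

The restrictions in these theorems cannot all be removed. For $d=4$ there is an open set of $\rho$ for which $(\rho,\sigma)$ has the same divergences as an inequivalent dichotomy of dimension $8$ (Proposition~\ref{prop:four}). So the conjecture has exceptions, and the bound $2d$ in (b) is optimal for $d=4$. Theorem~\ref{thm:B} fails if $(\rho,\sigma)$ may live on an infinite-dimensional algebra (Proposition~\ref{prop:infinite}). We do not know whether the probability in (a) equals one for $d\ge5$.

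\medskip
\textbf{Application to Thermodynamics:} A Gibbs state at finite non-zero temperature is non-resonant exactly when the energy gaps $E_j-E_1$, $j\ge2$, are rationally independent. The $\sand\alpha$ are then generalized free energies, measured from equilibrium. By Theorem~\ref{thm:A}(d), they characterize every irreducible time-reversal invariant state up to reversible Gibbs-preserving channels, among all states of all finite systems. Since $\sand\alpha$ is additive, a finite-dimensional catalyst never helps to interconvert a determined dichotomy with another finite-dimensional one by positive maps.

\paragraph{Structure of the paper:} Sec.~\ref{sec:structure} proves Theorem~\ref{thm:C}. Theorem~\ref{thm:B} is deduced in Sec.~\ref{sec:classical}, and Theorem~\ref{thm:A} in Secs.~\ref{sec:lifts}--\ref{sec:typical}. The two appendices contain the examples that limit these results.

\section{Structure of dichotomies with equal divergences}\label{sec:structure}

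Let $(\rho,\sigma)$ be a finite-dimensional dichotomy. Restriction to the support of $\sigma$ can be done and undone by channels, so we take $\sigma$ to be invertible on $\CC^d$. Let $n$ be the rank of $\rho$. The matrix $\rho^{1/2}\sigma^{1/\alpha-1}\rho^{1/2}$ is positive definite on the support of $\rho$, and $Q_\alpha$ is the trace of its $\alpha$th power. Hence $Q_\alpha$ is real analytic on $(0,\infty)$. Two finite-dimensional dichotomies with equal divergences therefore have the same $Q_\alpha$ for all $\alpha>0$.

Let $\E$ be the ring of finite sums $\sum_{w>0}a_ww^u$ with $a_w\in\CC$. It is the group algebra of $\RR_{>0}$. With $L=\sigma^{-1/2}\rho\sigma^{-1/2}$, the \emph{characteristic polynomial} of the dichotomy is
\[
 P(\lambda,u)=\lambda^{n-d}\det(\lambda-L\sigma^u)\in\E[\lambda].
\]
It is monic of degree $n$. For real $u$ its roots $\lambda_1(u)\ge\dots\ge\lambda_n(u)>0$ are the non-zero eigenvalues of $\sigma^{u/2}L\sigma^{u/2}$, so that
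\begin{equation}\label{eq:Qroots}
 Q_{1/u}(\rho,\sigma)=\sum_{j=1}^n\lambda_j(u)^{1/u},\qquad u>0.
\end{equation}

Finitely generated subgroups of $\RR_{>0}$ are free abelian. Thus $\E$ is a directed union of Laurent polynomial rings, and so it is an integrally closed domain. It follows that the monic irreducible factors of $P$ over the fraction field of $\E$ lie in $\E[\lambda]$. We call a monic irreducible $F\in\E[\lambda]$ with $F\neq\lambda$ a \emph{prime}. Then $P$ is uniquely a product of primes. For $c>0$ the \emph{dilation}
\[
 F^{[c]}(\lambda,u)=c^{u\deg F}F(c^{-u}\lambda,u)
\]
multiplies all roots by $c^u$. Since $F(0,u)\ne0$, this is a free action of $\RR_{>0}$ on the primes. We fix a set $\mathcal R$ containing one prime from each orbit. Writing $P=\prod_kF_k^{[c_k]}$ with $F_k\in\mathcal R$, we define the \emph{weights}
\[
 \tilde q(F)=\sum_{k:\,F_k=F}c_k,\qquad F\in\mathcal R.
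\]

For example, probability vectors $p\ll q$ have $P=\prod_{i:\,p_i>0}\big(\lambda-\frac{p_i}{q_i}q_i^u\big)$. If the primes $\lambda-r$ with $r>0$ are chosen as representatives, then $\tilde q(\lambda-r)$ is the $q$-probability that the likelihood ratio equals $r$.

\begin{theorem}\label{thm:invariant}
Two finite-dimensional dichotomies have equal divergences if and only if they have the same weights $\tilde q$.
\end{theorem}

For the proof we use the field $\Lambda\supset\E$ of formal series $\hat y=\sum_{\mu\in\RR}a_\mu e^{-\mu u}$ with complex coefficients, where only finitely many non-zero terms have $\mu$ below any given bound. This \emph{Novikov field} is algebraically closed \cite[App.~A]{FOOO}. A function $y(u)$ \emph{has the expansion} $\hat y$ if, for every $N$,
\[
 y(u)=\sum_{\mu\le N}a_\mu e^{-\mu u}+O(e^{-Nu})\qquad\text{as }u\to+\infty.
\]

\begin{lemma}\label{lem:expansion}
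One has $\lambda_j(u)=b_j^ue^{f_j(u)}$, where $b_j>0$ and $f_j$ has an expansion $\hat f_j$ with real coefficients and exponents $\mu\ge0$. The roots of $P$ in $\Lambda$, with multiplicity, are the series $b_j^u\exp(\hat f_j)$.
\end{lemma}

\begin{proof}
Let $\hat\lambda_1,\dots,\hat\lambda_n$ be the roots of $P$ in $\Lambda$. Since $\sigma\le\1$, the coefficients of $P$ involve only exponents $\mu\ge0$. As $P$ is monic, so do the $\hat\lambda_j$. Let $y_j(u)$ be the truncation of $\hat\lambda_j$ to $\mu\le N$. The coefficients of $\prod_j(\lambda-y_j(u))$ and $P(\lambda,u)$ stay bounded as $u\to\infty$ and differ by $O(e^{-Nu})$. The multiset of roots of a monic polynomial of degree $n$ is locally H\"older continuous in the coefficients, with exponent $1/n$ \cite[Ch.~VIII]{Bhatia}. So for each $u$ the $y_j(u)$ can be paired with the $\lambda_j(u)$ up to errors $O(e^{-Nu/n})$.

In particular $\Im y_j(u)=O(e^{-Nu/n})$. As $N$ is arbitrary, the $\hat\lambda_j$ have real coefficients. Number them in decreasing lexicographic order. Then $y_1(u)\ge\dots\ge y_n(u)$ for large $u$. The monotone pairing of two lists of real numbers minimizes the largest error, so $\lambda_j(u)-y_j(u)=O(e^{-Nu/n})$. Hence $\lambda_j$ has the expansion $\hat\lambda_j$.

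No $\hat\lambda_j$ vanishes, because $P(0,u)\neq0$. Its leading term is $r_jb_j^u$ with $r_j>0$, because $\lambda_j(u)>0$. The Taylor series of the logarithm at $r_j$ now gives the expansion of $f_j=\log(\lambda_j/b_j^u)$.
\end{proof}

The next lemma separates the two roles that $u$ plays in \eqref{eq:Qroots}.

\begin{lemma}\label{lem:independence}
Let $f_1,\dots,f_k$ have expansions $\hat f_j$ with exponents $\mu\ge0$, and let $b_j\in\RR$. If $\sum_jb_je^{f_j(u)/u}=0$ for all large $u$, then $\sum_jb_j\delta_{\hat f_j}=0$ as a finitely supported measure on $\Lambda$.
\end{lemma}

\begin{proof}
Treat $\alpha$ as an independent variable. Splitting off the constant term of $\hat f_j$ and expanding the exponential of the rest gives
\[
 \sum_jb_j\exp(\alpha\hat f_j)=\sum_{\mu\ge0}G_\mu(\alpha)e^{-\mu u},
\]
with entire functions $G_\mu$ and a locally finite set of exponents. By Taylor's theorem this is an expansion of $\sum_jb_je^{\alpha f_j(u)}$, uniformly for $0\le\alpha\le1$.

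Suppose that $\mu$ is the smallest exponent with $G_\mu\not\equiv0$. Setting $\alpha=1/u$ gives $G_\mu(1/u)=O(e^{-\eps u})$ for some $\eps>0$. Then $G_\mu$ vanishes to infinite order at $0$, a contradiction. So all $G_\mu$ vanish. Comparing powers of $\alpha$ yields $\sum_jb_j\hat f_j^{\,l}=0$ for all $l\ge0$. The claim follows because the Vandermonde matrix of distinct elements of the field $\Lambda$ is invertible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:invariant}]
Dilating a factor by $c$ multiplies its contribution to \eqref{eq:Qroots} by $c$. Thus
\begin{equation}\label{eq:Qweights}
 Q_{1/u}(\rho,\sigma)=\sum_{F:\,\tilde q(F)>0}\tilde q(F)\sum_{\lambda:\,F(\lambda,u)=0}\lambda^{1/u},
\end{equation}
where roots are counted with multiplicity. So the weights determine the divergences.

Conversely, Lemma~\ref{lem:expansion} gives
\begin{equation}\label{eq:Qf}
 Q_{1/u}(\rho,\sigma)=\sum_jb_je^{f_j(u)/u}.
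\end{equation}
Applying Lemma~\ref{lem:independence} to the difference of two such sums shows that the divergences determine the measure $\kappa=\sum_jb_j\delta_{\hat f_j}$. A dilation by $c$ multiplies $b_j$ by $c$ and does not change $\hat f_j$. Hence $\kappa=\sum_F\tilde q(F)\kappa_F$, where $\kappa_F$ is the non-zero positive measure built in the same way from the roots of $F$. If $\kappa_F$ and $\kappa_{F'}$ have a common atom, then a dilation of $F$ shares a root with $F'$. By irreducibility it equals $F'$, so $F=F'$. The $\kappa_F$ therefore have disjoint supports, and $\kappa$ determines $\tilde q$.
\end{proof}

\section{Dichotomies: Sufficiency of the minimal R\'enyi divergences}

We now pass from characteristic polynomials back to states. The following consequence of Schur's inequality will be used twice.

\begin{lemma}\label{lem:normal}
Let $A\ge0$ and let $U$ be unitary. If the moduli of the eigenvalues of $AU$ are the eigenvalues of $A$, with multiplicity, then $[A,U]=0$.
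\end{lemma}

\begin{proof}
The squared moduli of the eigenvalues of $AU$ sum to $\tr A^2=\|AU\|_2^2$. So the Schur triangular form of $AU$ is diagonal, and $AU$ is normal. This says $A^2=U^*A^2U$. Take square roots.
\end{proof}

\subsection{The case of one classical dichotomy}\label{sec:classical}

The classical system in Theorem~\ref{thm:B} may be continuous, so Theorem~\ref{thm:invariant} does not apply at once. We first show that $dp/dq$ takes finitely many values.

\begin{proof}[Proof of Theorem~\ref{thm:B}]
Let $\nu$ be the law of $dp/dq$ under $q$, restricted to $(0,\infty)$, and let the divergences agree on $(a,b)$. Since $\nu$ is finite, $\int r^\alpha\,d\nu(r)$ is finite and analytic for $\alpha\in(0,b)$. It therefore equals $Q_\alpha(\rho,\sigma)$ on $(0,b)$. With $r_j=\lim_{u\to\infty}e^{f_j(u)}$, equation \eqref{eq:Qf} gives, for some $\eps>0$,
\begin{equation}\label{eq:flat}
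 \int r^\alpha\,d\nu(r)=\sum_{j=1}^nb_jr_j^\alpha+O(e^{-\eps/\alpha})\qquad\text{as }\alpha\downarrow0.
\end{equation}
For small $h>0$ consider $g_h(r)=r^h\prod_j(r^h-r_j^h)^2\ge0$. This is a linear combination of $r^h,r^{2h},\dots,r^{(2n+1)h}$ with bounded coefficients, and it vanishes at each $r_j$. By \eqref{eq:flat}, $\int g_h\,d\nu=O(e^{-\eps/((2n+1)h)})$. Divide by $h^{2n}$ and let $h\downarrow0$. Fatou's lemma gives
\[
 \int\prod_j(\log r-\log r_j)^2\,d\nu(r)=0.
\]
So $dp/dq$ takes finitely many values, and $(p,q)$ has the same divergences as a pair of probability vectors.

By Theorem~\ref{thm:invariant}, every prime factor of the characteristic polynomial of $(\rho,\sigma)$ then has the form $\lambda-rc^u$. For real $t$, the moduli of the eigenvalues of $L\sigma^{it}$ are thus independent of $t$. Lemma~\ref{lem:normal} shows that $L$ commutes with all $\sigma^{it}$, whence $[\rho,\sigma]=0$. Now $(\rho,\sigma)$ is interconvertible with its pair of eigenvalue distributions, and \eqref{eq:GLW} applies.
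\end{proof}

\subsection{Quantum case: Reduction to lifts}\label{sec:lifts}

\begin{assumption*}
For the rest of the main text, $d\ge2$ and $\sigma=\diag(s_1,\dots,s_d)$ is non-resonant. Matrix entries and complex conjugation refer to this basis $\delta_1,\dots,\delta_d$.
\end{assumption*}

The $s_j$ are distinct. So $(\rho,\sigma)$ is irreducible exactly when the \emph{graph} of $\rho$, whose edges are the pairs $\{i,j\}$ with $i\neq j$ and $\rho_{ij}\ne0$, is connected. In that case all $\rho_{jj}$ are positive.

\begin{definition}
An $m$-fold {\bf lift} of $\rho$ is a Hermitian matrix $M$ on $\CC^d\ox\CC^m$ with
\begin{equation}\label{eq:lift}
 \det(X\ox\1+M)=\det(X+\rho)^m\qquad\text{for all diagonal }X.
\end{equation}
A {\bf gauge transformation} is the conjugation by a unitary $\sum_j\delta_j\delta_j^*\ox U_j$. A lift is {\bf trivial} if it is gauge equivalent to $\rho\ox\Pi+\bar\rho\ox(\1-\Pi)$ for an orthogonal projection $\Pi$.
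\end{definition}

Condition \eqref{eq:lift} is equivalent to $\det(\1+M(Y\ox\1))=\det(\1+\rho Y)^m$ for all diagonal $Y$. It implies that the spectrum of $M$ consists of $m$ copies of that of $\rho$.

\begin{theorem}\label{thm:lifts}
Let $(\rho,\sigma)$ be irreducible, with $\sigma$ non-resonant. A finite-dimensional dichotomy $(\rho',\sigma')$ has the same divergences if and only if, on the support of $\sigma'$ and up to a unitary,
\begin{equation}\label{eq:decomp}
 \rho'=\bigoplus_{c\in C}cM_c,\qquad\sigma'=\bigoplus_{c\in C}c\,\sigma\ox\1_{m_c}.
\end{equation}
Here $C\subset\RR_{>0}$ is finite, $M_c$ is an $m_c$-fold lift of $\rho$, and $\sum_ccm_c=1$.
\end{theorem}

\begin{corollary}\label{cor:trivial}
If in addition all $M_c$ are trivial, then $(\rho',\sigma')\leftrightarrow_P(\rho,\sigma)$. If $\rho$ is also real, then $(\rho',\sigma')\leftrightarrow(\rho,\sigma)$.
\end{corollary}

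\begin{proof}
Gauge transformations fix $\sigma\ox\1$. So, up to a unitary, $\rho'=\rho\ox\omega_++\rho^\top\ox\omega_-$ and $\sigma'=\sigma\ox(\omega_++\omega_-)$, where $\omega_\pm\ge0$ have orthogonal supports and total trace one. In one direction use $\tau\mapsto\tau\ox\omega_++\tau^\top\ox\omega_-$. In the other, measure which of the two supports is occupied, discard the second factor, and transpose on the outcome ``$-$''. For real $\rho$ the transpositions can be omitted.
\end{proof}

We first show that $P$ is prime. The corresponding fact for ordinary polynomials is known, see \cite{Ahm}. Here we also have to exclude factors with fractional exponents.

\begin{lemma}\label{lem:prime}
Under the hypotheses of Theorem~\ref{thm:lifts}, the characteristic polynomial $P$ of $(\rho,\sigma)$ is prime.
\end{lemma}

\begin{proof}
With $y_j=ts_j^u$ we have
\[
 (-t)^nP(-1/t,u)=\det(\1+tL\sigma^u)=\sum_{S\subset\{1,\dots,d\}}\det(L_S)\prod_{j\in S}y_j=:R,
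\]
where $L_S$ is a principal submatrix. A proper factorization of $P$ gives $R=R_1R_2$ with $R_k\in\E[t]$, $R_k\ne1$ and $R_k|_{t=0}=1$.

Identify the monomial $t^lw^u$ with $(l,\log w)$ in the $\QQ$-vector space $\QQ\times\RR$. By non-resonance the $y_j$ are linearly independent there. Extend them to a basis. In each coordinate, the largest and the smallest exponent are additive under products, and both $R_k$ contain the monomial $1$. So each $R_k$ is a combination of monomials $\prod_jy_j^{v_j}$ with $0\le v_j\le1$. Moreover $\sum_jv_j$ is an integer, being the degree in $t$.

Set all variables except $y_j$ to zero. Then each $R_k$ becomes $1+a_ky_j$, and the product is $1+L_{jj}y_j$ with $L_{jj}>0$. So one of $R_1,R_2$ has degree one in $y_j$, and the other does not involve $y_j$ at all. This splits the indices into two non-empty sets. For $i,j$ in different sets, the coefficient of $y_iy_j$ in $R=R_1R_2$ gives $L_{ii}L_{jj}-|L_{ij}|^2=L_{ii}L_{jj}$. This contradicts the connectedness of the graph.
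\end{proof}

The remaining issue in Theorem~\ref{thm:lifts} is that the sets $\{cs_1,\dots,cs_d\}$ for different $c$ may overlap or satisfy multiplicative relations. A factorization of a characteristic polynomial does not by itself decompose the matrices. We obtain the decomposition from the inequality $v(v-1)\ge0$ for integers $v$, which is the classical empty-sphere property of a lattice simplex.

\begin{proof}[Proof of Theorem~\ref{thm:lifts}]
Let $L'$ and $P'$ belong to $(\rho',\sigma')$. By Theorem~\ref{thm:invariant} and Lemma~\ref{lem:prime}, the divergences are equal if and only if
\begin{equation}\label{eq:Pprime}
 P'=\prod_{c\in C}(P^{[c]})^{m_c},\qquad\sum_ccm_c=1,
\end{equation}
for a finite set $C$ and positive integers $m_c$. The form \eqref{eq:decomp} implies \eqref{eq:Pprime} by the definition of a lift.

Now assume \eqref{eq:Pprime}. Every group homomorphism $\chi:\RR_{>0}\to\CC^\times$, continuous or not, defines a ring homomorphism $\E\to\CC$ by $w^u\mapsto\chi(w)$. Hence
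\begin{equation}\label{eq:character}
 \det\big(\1+tL'\chi(\sigma')\big)=\prod_c\det\big(\1+t\chi(c)L\chi(\sigma)\big)^{m_c}.
\end{equation}
The $P^{[c]}$ are distinct primes, so their pairwise resultants are non-zero elements of $\E$. Fix $u_0\in\RR$ at which no resultant vanishes, and put $A=\sigma'^{\,u_0/2}L'\sigma'^{\,u_0/2}\ge0$. The non-zero eigenvalues of $A$ fall into the disjoint clusters $\{c^{u_0}\lambda_j(u_0)\}_j$. Let $E_c$ be the spectral projection of cluster $c$, and let $\sigma'=\sum_wwS_w$ be the spectral decomposition of $\sigma'$.

\emph{Step 1: $S_wE_c=0$ unless $w=c\prod_js_j^{v_j}$ with integers $v_j$ of sum one.}
Let $\Gamma$ be the group generated by the $s_j/s_1$, and let $\chi$ be a unitary character that is trivial on $\Gamma$. Apply \eqref{eq:character} to the homomorphism $w\mapsto w^{u_0}\chi(w)$. It shows that the non-zero eigenvalues of $A\chi(\sigma')$ are the numbers $\chi(cs_1)c^{u_0}\lambda_j(u_0)$, each repeated $m_c$ times. By Lemma~\ref{lem:normal}, $\chi(\sigma')$ commutes with $A$. Since the clusters are disjoint, it follows that $\chi(\sigma')E_c=\chi(cs_1)E_c$. The unitary characters of the discrete group $\RR_{>0}/\Gamma$ separate its points, so $S_wE_c\neq0$ forces $w\in cs_1\Gamma$.

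\emph{Step 2: $S_wE_c=0$ unless $w\in\{cs_1,\dots,cs_d\}$.}
We compare two finitely supported non-negative functions on $C\times\RR_{>0}$:
\[
 \pi(c,w)=\tr[AE_cS_w],\qquad
 \pi_0(c,w)=\begin{cases}m_cL_{jj}w^{u_0}&\text{if }w=cs_j,\\0&\text{otherwise.}\end{cases}
\]
By \eqref{eq:Pprime}, $\tr[L'\sigma'^u]=\sum_{c,j}m_cL_{jj}(cs_j)^u$ for all $u$. Since $\sum_cAE_c=A$, this gives
\begin{equation}\label{eq:marginal}
 \sum_c\pi(c,w)=\sum_c\pi_0(c,w)\qquad\text{for all }w.
\end{equation}
Let $\varphi:\RR_{>0}\to(\RR,+)$ be a homomorphism and $A_\eps=e^{\eps\varphi(\sigma')/2}Ae^{\eps\varphi(\sigma')/2}$. Apply \eqref{eq:character} to $w\mapsto w^{u_0}e^{\eps\varphi(w)}$. For small $\eps$, it shows that the eigenvalues of $A_\eps$ near cluster $c$ sum to $\sum_w\pi_0(c,w)e^{\eps\varphi(w)}$. By first-order perturbation theory, the same sum is $\tr[AE_c]+\eps\tr[AE_c\varphi(\sigma')]+O(\eps^2)$. Thus
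\begin{equation}\label{eq:mean}
 \sum_w(\pi-\pi_0)(c,w)=0,\qquad\sum_w(\pi-\pi_0)(c,w)\,\varphi(w)=0\qquad\text{for all }c.
\end{equation}

By non-resonance there are homomorphisms $\varphi_i$ with $\varphi_i(s_j/s_1)=\delta_{ij}-\delta_{i1}$: take $\QQ$-linear functions of $\log w$. Put
\[
 v_i(c,w)=\varphi_i(w)-\varphi_i(cs_1)+\delta_{i1}.
\]
On the support of $\pi$, this is the integer $v_i$ from Step 1. On the support of $\pi_0$, it equals $0$ or $1$. The function $v_i(v_i-1)$ has the form $\varphi_i(w)^2+g(c)\varphi_i(w)+h(c)$. So \eqref{eq:marginal} and \eqref{eq:mean} give
\[
 \sum_{c,w}\pi\,v_i(v_i-1)=\sum_{c,w}\pi_0\,v_i(v_i-1)=0.
\]
Every term on the left is non-negative. Hence all $v_i$ lie in $\{0,1\}$ on the support of $\pi$, and they sum to one. Since $A$ is positive definite on $\ran E_c$, the equation $\pi(c,w)=0$ implies $S_wE_c=0$. This completes the step.

\emph{Step 3: The decomposition.}
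For $c\ne c'$, the sets $\{cs_j\}_j$ and $\{c's_j\}_j$ share at most one point. Indeed, $cs_i=c's_j$ and $cs_k=c's_l$ give $s_is_l=s_js_k$ with $i\ne j$, so $i=k$ by non-resonance. By Step 2, at most one term of $\sum_wE_cS_wE_{c'}=E_cE_{c'}=0$ can be non-zero. Therefore all terms vanish, and the spaces $\HH_{c,j}=\ran(S_{cs_j}E_c)$ are mutually orthogonal.

The space $\HH_c=\bigoplus_j\HH_{c,j}$ contains $\ran E_c$, and $\sigma'$ acts on $\HH_{c,j}$ as $cs_j$. So $\HH_c$ reduces $\sigma'$ and $A$, and hence also $L'$ and $\rho'$. The characteristic polynomial of this block divides $P'$, and at $u_0$ its roots are the eigenvalues of $A$ in cluster $c$. It is therefore $(P^{[c]})^{m_c}$. The functions $y_j=t(cs_j)^u$ are algebraically independent, so we obtain the polynomial identity
\begin{equation}\label{eq:block}
 \det\Big(\1+L'|_{\HH_c}\textstyle\bigoplus_jy_j\1_{\HH_{c,j}}\Big)=\det\big(\1+L\diag(y)\big)^{m_c}.
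\end{equation}
The $j$th diagonal block of $L'|_{\HH_c}$ is a positive multiple of $S_{cs_j}AE_cS_{cs_j}$, whose range is all of $\HH_{c,j}$. Setting all variables but $y_j$ to zero in \eqref{eq:block} and comparing degrees gives $\dim\HH_{c,j}=m_c$. Thus $\sigma'|_{\HH_c}=c\,\sigma\ox\1_{m_c}$, and \eqref{eq:block} says that $M_c=c^{-1}\rho'|_{\HH_c}$ is a lift of $\rho$. Finally, $\sum_ccm_c=1=\tr\sigma'$, so the $\HH_c$ span the support of $\sigma'$.
\end{proof}

\subsection{Rigidity of lifts}\label{sec:rigidity}

We give two criteria under which all lifts are trivial. The first adapts the chordless-cycle argument of Engel and Schneider \cite{ES} to block matrices.

\begin{proposition}\label{prop:real}
Let the graph of $\rho$ be connected. If $\rho$ is real or $d\le3$, then every lift of $\rho$ is trivial.
\end{proposition}

\begin{proof}
Let $M=(M_{ij})$ be an $m$-fold lift. Setting entries of $Y$ to zero shows that principal block submatrices of $M$ are lifts of the corresponding submatrices of $\rho$. One index gives $M_{jj}=\rho_{jj}\1$. Two indices then give $M_{ij}M_{ij}^*=|\rho_{ij}|^2\1$. So $M_{ij}=\rho_{ij}U_{ij}$ with unitaries $U_{ij}=U_{ji}^*$.

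Take a chordless cycle with vertex set $S$. Let $z\ne0$ be the product of the $\rho_{ij}$ along it, and $W$ the ordered product of the $U_{ij}$. After a gauge transformation, all $U_{ij}$ along the cycle but one are $\1$, and the last is diagonal with the eigenvalues $\omega_1,\dots,\omega_m$ of $W$. The submatrix of $M$ on $S$ is then a direct sum of $m$ ordinary matrices. With $x=\det(X_S+\rho_S)$, condition \eqref{eq:lift} reads
\[
 \prod_k\Big(x+2(-1)^{|S|-1}\Re(z\omega_k-z)\Big)=x^m.
\]
As $x$ is arbitrary, $\Re(z\omega_k)=\Re z$. This means $z\omega_k\in\{z,\bar z\}$.

If $\rho$ is real, it follows that $W=\1$. Splitting along chords, induction gives $W=\1$ for every cycle. A gauge transformation that makes $U_{ij}=\1$ on a spanning tree then turns $M$ into $\rho\ox\1$. The same holds for any $\rho$ whose graph is a tree.

For $d\le3$ only the triangle remains. Each of the $m$ summands above has the same diagonal and the same moduli of entries as $\rho$, and its cycle product is $z$ or $\bar z$. So it is conjugate to $\rho$ or $\bar\rho$ by a diagonal unitary.
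\end{proof}

The second criterion uses a single conical crossing of two eigenvalues in the family $X+\rho$.

\begin{definition}
Let $d\ge4$. A {\bf crossing} of a Hermitian matrix $\rho$ is a matrix $B=X_0+\rho$, with $X_0$ real and diagonal, whose kernel is two-dimensional. Let $V:\CC^2\to\CC^d$ be an isometry onto this kernel and $\psi_j=V^*\delta_j$. The crossing is {\bf regular} if any four of the $2\times2$ matrices $e_j=\psi_j\psi_j^*$ are linearly independent.
\end{definition}

\begin{proposition}\label{prop:crossing}
If $\rho$ has a regular crossing, then every lift of $\rho$ is trivial.
\end{proposition}

\begin{proof}
Let $M$ be an $m$-fold lift and $B'=X_0\ox\1+M$. By \eqref{eq:lift}, the spectrum of $B'$ consists of $m$ copies of that of $B$. Let $N$ and $N'$ be the pseudo-inverses of $B$ and $B'$. Regularity implies that any two of the $\psi_j$ are linearly independent.

\emph{Step 1: The kernel of $B'$.}
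This step uses the familiar link between quadratic determinants and Clifford algebras, cf.\ \cite{NT}. Let $V':\CC^2\ox\CC^m\to\ker B'$ be a unitary and $\Psi_j=V'^*(\delta_j\ox\1)$. Put $X=X_0+\eps\diag(y)$ in \eqref{eq:lift} and compare the coefficients of $\eps^{2m}$. This gives
\[
 \det\Big(\sum_jy_j\Psi_j\Psi_j^*\Big)=\det\Big(\sum_jy_je_j\Big)^m.
\]
Both families of matrices sum to the identity, so the two sums have the same spectrum for all real $y$. Hence $e_j\mapsto\Psi_j\Psi_j^*$ extends to a well-defined real-linear map $\Phi$ on Hermitian $2\times2$ matrices, and $\Phi$ preserves spectra. In particular, $\Phi(e)^2=\1$ whenever $e^2=\1$. So $\Phi$ sends the Pauli matrices to anticommuting Hermitian unitaries. After a change of $V'$, these are $\sigma_x\ox\1$, $\sigma_y\ox(2\Pi-\1)$ and $\sigma_z\ox\1$ for an orthogonal projection $\Pi$.

For any rectangular matrix $K$ put
\[
 \widehat K=K\ox\Pi+\bar K\ox(\1-\Pi).
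\]
This operation is real-linear and respects products and adjoints. We have shown that $\Psi_j\Psi_j^*=\widehat\psi_j\widehat\psi_j^{\,*}$. So $\Psi_j=\widehat\psi_jU_j$ with unitaries $U_j$. After a gauge transformation we may assume $V'=\widehat V$.

\emph{Step 2: The pseudo-inverse on sparse vectors.}
Call $a\in\CC^d\setminus\{0\}$ a \emph{circuit} if $V^*a=0$ and $a$ is supported on three indices $i,j,k$. We claim that every circuit satisfies
\begin{equation}\label{eq:circuit}
 \widehat a^{\,*}N'\widehat a=(a^*Na)\1.
\end{equation}
Since $\psi_j,\psi_k$ are independent, $a_i\neq0$, and we may assume $a_i=1$. Let $Y=\delta_j\delta_j^*+\delta_k\delta_k^*$. Then $V^*YV$ is invertible, and $\delta_i=a+YV\zeta$ for some $\zeta\in\CC^2$. For small $\eps>0$, the inverse $G=(B+\eps Y)^{-1}$ exists and satisfies $GYV=V/\eps$. Therefore
\[
 G_{ii}=a^*Ga+\eps^{-1}\zeta^*V^*YV\zeta.
\]
The same computation for $G'=(B'+\eps Y\ox\1)^{-1}$ gives
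\[
 G'_{ii}=\widehat a^{\,*}G'\widehat a+\eps^{-1}(\zeta^*V^*YV\zeta)\1.
\]
Varying the $i$th entry of $X$ in \eqref{eq:lift} shows $\det(\1+tG'_{ii})=(1+tG_{ii})^m$. As $G'_{ii}$ is Hermitian, $G'_{ii}=G_{ii}\1$. Hence $\widehat a^{\,*}G'\widehat a=(a^*Ga)\1$. The compression of $G$ to $(\ker B)^\perp$ is the inverse of a Schur complement of the form $B+O(\eps)$, so it tends to $N$ as $\eps\downarrow0$. The same holds for $G'$ and $N'$. This proves \eqref{eq:circuit}.

\emph{Step 3: If $H=H^*$ satisfies $HV=0$ and $a^*Ha=0$ for all circuits, then $H=0$.}
For $k\ge3$ write $\psi_k=\beta_k\psi_1+\gamma_k\psi_2$, where $\beta_k,\gamma_k\ne0$. The circuits $a_k=\delta_k-\beta_k\delta_1-\gamma_k\delta_2$ form a basis of $(\ker B)^\perp$. Let $h=a_k^*Ha_l$ with $k\ne l$. The vectors $\beta_la_k-\beta_ka_l$ and $\gamma_la_k-\gamma_ka_l$ are circuits too, so
\[
 \Re(\beta_k\bar\beta_lh)=\Re(\gamma_k\bar\gamma_lh)=0.
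\]
If $h\neq0$, then $\beta_k\bar\beta_l\bar\gamma_k\gamma_l$ is real. So $\beta_k\bar\gamma_k$ and $\beta_l\bar\gamma_l$ are real multiples of each other. But
\[
 e_k=|\beta_k|^2e_1+|\gamma_k|^2e_2+\beta_k\bar\gamma_k\psi_1\psi_2^*+\bar\beta_k\gamma_k\psi_2\psi_1^*,
\]
and likewise for $e_l$. Then $e_1,e_2,e_k,e_l$ would be linearly dependent. Hence $h=0$, and $H=0$.

\emph{Step 4: Conclusion.}
Choose an orthonormal eigenbasis of $\Pi$. For a basis vector $\xi$, let $N_\xi=(\1\ox\xi)^*N'(\1\ox\xi)$. If $\Pi\xi=\xi$, then $N'\widehat V=0$ and \eqref{eq:circuit} show that Step 3 applies to $N_\xi-N$. If $\Pi\xi=0$, it applies to $\overline{N_\xi}-N$. So $N'$ and $\widehat N$ have the same diagonal blocks with respect to this basis of $\CC^m$. The matrix $\widehat N$ has no other blocks, and the spectra give $\|N'\|_2^2=m\|N\|_2^2=\|\widehat N\|_2^2$. Hence $N'=\widehat N$. It follows that $B'=\widehat B$ and $M=\widehat\rho$.
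\end{proof}

\subsection{Typical dichotomies}\label{sec:typical}

It remains to find regular crossings. We call distinct indices $j,k,l\ne1$ a \emph{cyclic triple} of $\rho$ if the three numbers
\[
 \Im(\rho_{1j}\rho_{jk}\rho_{k1}),\qquad\Im(\rho_{1k}\rho_{kl}\rho_{l1}),\qquad\Im(\rho_{1l}\rho_{lj}\rho_{j1})
\]
are all positive or all negative.

\begin{lemma}\label{lem:cyclic}
Lebesgue-almost every Hermitian matrix with a cyclic triple has a regular crossing.
\end{lemma}

\begin{proof}
We first construct a crossing. Reversing the triple if necessary, we may assume that the three signs are positive. Choose the entries of $X_0$ outside $\{1,j,k,l\}$ very large. Then the corresponding principal submatrix of $X_0+\rho$ is invertible, and its $4\times4$ Schur complement $K$ still has three positive signs. The diagonal of $K$ remains free. We want to choose it so that $K$ has rank two.

After a congruence with an invertible diagonal matrix, $K_{1j}=K_{1k}=K_{1l}=1$. Then $K_{jk},K_{kl},K_{lj}$ lie in the open upper half-plane. As $t$ runs through $\RR$, the argument of
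\[
 z(t)=(K_{jk}+t)(K_{kl}+t)(K_{lj}+t)\neq0
\]
decreases from $3\pi$ to $0$. So $z(t)$ is real for two values of $t$. Fix one with $t\ne0$ and put $K_{11}=-1/t$. The Schur complement $T$ of $K_{11}$ has off-diagonal entries $T_{jk}=K_{jk}+t$, and so on. It has rank one for the real diagonal given by $T_{jj}=z(t)/|T_{kl}|^2$ and its cyclic permutations. This yields a crossing.

Let $\mathcal M$ be the manifold of Hermitian matrices with two-dimensional kernel. The map $B\mapsto\ker B$ is a submersion from $\mathcal M$ onto the Grassmannian of planes. Regularity fails only on a proper real algebraic subset of the Grassmannian, since four generic rank-one Hermitian $2\times2$ matrices are independent. So the irregular matrices form a null set $Z\subset\mathcal M$.

Consider the smooth map $\Theta(B,x)=B-\diag(x)$ from $\mathcal M\times\RR^d$ to the Hermitian matrices. Its fibre over $\rho$ parametrizes the crossings of $\rho$. By Sard's theorem, almost every $\rho$ is a regular value. By Fubini's theorem in countably many submersion charts, for almost every regular value the set $Z\times\RR^d$ meets the fibre in a null subset of the fibre. For zero-dimensional fibres this means the empty set. If such a $\rho$ has a cyclic triple, the fibre is non-empty, so it contains a point outside $Z\times\RR^d$.
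\end{proof}

\begin{lemma}\label{lem:probability}
A uniformly random density matrix on $\CC^d$ has a cyclic triple with probability at least $1-(3/4)^{\lfloor(d-1)/3\rfloor}$.
\end{lemma}

\begin{proof}
The uniform measure is the law of $W/\tr W$, where $W_{jk}=\langle g_j,g_k\rangle$ and $g_1,\dots,g_d$ are independent standard complex Gaussian vectors in $\CC^d$ \cite{ZS}. Condition on $g_1$ and write $g_j=z_jg_1/\|g_1\|+h_j$ with $h_j\perp g_1$, for $j\ge2$. The vectors $h'_j=\bar z_jh_j/|z_j|$ are independent standard Gaussians in $g_1^\perp$, and
\[
 \Im(W_{1j}W_{jk}W_{k1})=\|g_1\|^2|z_jz_k|\,\Im\langle h'_j,h'_k\rangle.
\]
For a fixed triple of indices, the numbers $\Im\langle h'_j,h'_k\rangle$ form a real antisymmetric $3\times3$ matrix. It is almost surely non-zero, and its law is invariant under conjugation by $SO(3)$. So the vector of its entries at the positions $kl$, $lj$, $jk$ has a uniformly distributed direction in $\RR^3$. The triple is therefore cyclic with probability $1/4$. Disjoint triples are independent, and $\{2,\dots,d\}$ contains $\lfloor(d-1)/3\rfloor$ of them.
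\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:A}]
Parts (c) and (d) follow from Theorem~\ref{thm:lifts}, Proposition~\ref{prop:real} and Corollary~\ref{cor:trivial}. For the other parts, note that almost every $\rho$ has no zero entries, so that $(\rho,\sigma)$ is irreducible.

(a) For $d\le3$ there is nothing more to prove. For $d\geq4$, the exceptional set in Lemma~\ref{lem:cyclic} is invariant under positive scaling, so it is also null among density matrices. By Lemma~\ref{lem:probability}, $\rho$ has a regular crossing with at least the stated probability. Apply Theorem~\ref{thm:lifts}, Proposition~\ref{prop:crossing} and Corollary~\ref{cor:trivial}.

(b) If the dimension is below $2d$, then \eqref{eq:decomp} consists of a single $1$-fold lift $M$. This is a Hermitian matrix with the same principal minors as $\rho$. We use the theorem of Hartfiel and Loewy \cite{HL,Loewy}, in the form recalled in \cite{CGGR}. Suppose that the graph of $\rho$ is connected and that the block $(\rho_{ij})_{i\in S,\,j\notin S}$ has rank at least two whenever $2\le|S|\le d-2$. Then every matrix with the same principal minors is $D\rho D^{-1}$ or $D\rho^\top D^{-1}$ for an invertible diagonal $D$.

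These hypotheses hold for almost every $\rho$. Since $M$ is Hermitian, $|D_{ii}|=|D_{jj}|$ along every edge, so $D$ can be chosen unitary. Thus $M$ is trivial, and Corollary~\ref{cor:trivial} applies.
\end{proof}

\appendix

\section{An open set of exceptions in dimension four}

To rule out interconvertibility we use the $\alpha$-$z$ quantities \cite{AD}
\[
 Q_{\alpha,z}(\rho,\sigma)=\tr\Big[\big(\sigma^{\frac{1-\alpha}{2z}}\rho^{\frac\alpha z}\sigma^{\frac{1-\alpha}{2z}}\big)^z\Big].
\]
For $0<\alpha<1$ and $z\ge\max(\alpha,1-\alpha)$, they do not decrease under positive trace-preserving maps, also on general von Neumann algebras \cite{Kato,HJ}. They are thus invariants of $\leftrightarrow_P$.

\begin{proposition}\label{prop:four}
Let $\sigma=\diag(s_1,\dots,s_4)$ be an invertible state with distinct eigenvalues. For a non-empty open set of states $\rho$, there is a dichotomy $(\rho',\sigma')$ of dimension $8$ with equal divergences for which $(\rho',\sigma')\leftrightarrow_P(\rho,\sigma)$ fails.
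\end{proposition}

The construction starts from a quaternionic version of the cut-transposition studied in \cite{Ahm,CGGR}.

\begin{proof}
Let $M$ be a Hermitian $4\times4$ matrix over the quaternions, with units $\mathbf i,\mathbf j,\mathbf k$, and let $M_\CC$ be its realization on $\CC^4\ox\CC^2$. By \cite{Dyson}, $\det M_\CC$ is the square of
\[
 \sum_{\tau\in S_4}\operatorname{sgn}(\tau)\prod_{\text{cycles }(j_1\dots j_l)\text{ of }\tau}\Re(M_{j_1j_2}\cdots M_{j_lj_1}).
\]
For complex $M$ this sum is $\det M$. Let $\Xi(M)\in\RR^{15}$ list the four $M_{jj}$, the six $|M_{jk}|^2$, the four numbers $\theta_{jkl}=\Re(M_{jk}M_{kl}M_{lj})$, and
\[
 \theta=\Re(M_{12}M_{23}M_{34}M_{41}+M_{12}M_{24}M_{43}M_{31}+M_{13}M_{32}M_{24}M_{41}).
\]
If $\Xi(M)=\Xi(\rho)$ for a state $\rho$, then $M_\CC$ is a $2$-fold lift of $\rho$. The dichotomy $(\rho',\sigma')=(M_\CC/2,\sigma\ox\1/2)$ then has characteristic polynomial $(P^{[1/2]})^2$. By \eqref{eq:Qweights} it has the same divergences as $(\rho,\sigma)$.

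For an imaginary unit quaternion $\mathbf n$, let
\[
 R(\mathbf n)=\frac1{16}\begin{pmatrix}4&\mathbf i&1&1\\-\mathbf i&4&1&1\\1&1&4&\mathbf n\\1&1&-\mathbf n&4\end{pmatrix}.
\]
This matrix has trace one and is positive definite by diagonal dominance. For $16R(\mathbf n)$, all $\theta_{jkl}$ vanish and $\theta=1$. So $\Xi(R(\mathbf n))$ does not depend on $\mathbf n$.

The map $\Xi$ is a submersion at $R(\mathbf j)$. To see this, vary the entries $12$ and $34$ of $16R(\mathbf j)$ by real numbers $x$ and $y$, and the entry $13$ by $\xi_1\mathbf i+\xi_2\mathbf j+\xi_3\mathbf k$. To first order the first ten coordinates of $\Xi$ are unchanged, while $(\theta_{123},\theta_{124},\theta_{134},\theta_{234},\theta)$ changes by
\[
 (x+\xi_1,\ x,\ y-\xi_2,\ y,\ -\xi_3).
\]
This covers the last five directions, and rescaling individual entries covers the first ten. Hence, for every complex state $\rho$ close to $R(\mathbf i)$, there is an $M$ close to $R(\mathbf j)$ with $\Xi(M)=\Xi(\rho)$.

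If $(\rho',\sigma')\leftrightarrow_P(\rho,\sigma)$, then the $Q_{\alpha,2}$ agree for $0<\alpha<1$. By analyticity they also agree at $\alpha=4$. With $t_j=s_j^{-3/2}$, this says $I(M)=I(\rho)$, where
\[
 I(M)=\sum_{j,k}|(M^2)_{jk}|^2t_jt_k.
\]
The entries $13$ and $24$ of $(16R(\mathbf n))^2$ are $8\pm(\mathbf i-\mathbf n)$, and the entries $14$ and $23$ are $8\pm(\mathbf i+\mathbf n)$. The moduli of the entries in the two diagonal $2\times2$ blocks do not depend on $\mathbf n$. Therefore
\[
 I(R(\mathbf j))-I(R(\mathbf i))=4\cdot16^{-4}(t_1-t_2)(t_3-t_4)\ne0.
\]
By continuity, $I(M)\neq I(\rho)$ for all $\rho$ sufficiently close to $R(\mathbf i)$.
\end{proof}

\section{Classical simulation for infinite-dimensional systems}

On a direct sum of von Neumann algebras, $Q_\alpha$ and $Q_{\alpha,z}$ are the sums of the contributions of the summands.

\begin{proposition}\label{prop:infinite}
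There is a dichotomy on an algebra $M_2(\CC)\oplus L^\infty(\mu)$ that has the same minimal R\'enyi divergences as a classical dichotomy for all $\alpha>0$, but is not interconvertible with any classical dichotomy.
\end{proposition}

\begin{proof}
Let $\sigma=\diag(2/3,1/3)$, and let $\rho$ project onto $\phi=(2,1)/\sqrt5$. Then
\[
 Q_\alpha(\rho,\sigma)=\tfrac23\big(\tfrac65\big)^\alpha\big(1+\tfrac12\,2^{-1/\alpha}\big)^\alpha=\tfrac23\big(\tfrac95\big)^\alpha e^{g(\alpha)},\qquad
 g(\alpha)=\sum_{k\ge1}\frac{(-1)^{k+1}}{k2^k}\,\alpha\big(2^{-k/\alpha}-1\big).
\]
Integrating the power series of the Bessel function $J_2$ term by term gives, for $c>0$,
\[
 \alpha(e^{-c/\alpha}-1)=-c+c\int_0^\infty e^{-\alpha t}J_2(2\sqrt{ct})\,\frac{dt}t.
\]
We have $J_2(x)=O(x^2)$ at zero and $J_2(x)=O(x^{-1/2})$ at infinity. So this is the Laplace transform of a signed measure on $[0,\infty)$ whose total variation is a constant times $c$. Summing over $k$ shows that $g$ is the Laplace transform of a finite signed measure. The exponential series in the convolution algebra shows the same for $e^g$.

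Hence $Q_\alpha(\rho,\sigma)=\int r^\alpha\,d\nu(r)$ for a finite signed measure $\nu=\nu_+-\nu_-$ on $(0,9/5]$. The limit $\alpha\downarrow0$ shows that $\nu$ has total mass $2/3$, and $\alpha=1$ gives $\int r\,d\nu=1$. Choose a non-negative point mass $\eta$ at $0$ or $2$ such that $\mu=\nu_-+\eta$ satisfies $\int(r-1)\,d\mu=0$. Let $\mu'$ be $\nu_++\eta$ plus a point mass $1/3$ at $0$, and let $Z$ be its total mass. Then
\[
 Z^{-1}(\rho\oplus r\mu,\ \sigma\oplus\mu)\qquad\text{and}\qquad Z^{-1}(r\mu',\ \mu')
\]
are normalized dichotomies with the same $Q_\alpha$ for all $\alpha>0$, and the second is classical.

Every classical dichotomy has $Q_{1/2,1}=Q_{1/2,1/2}$. For the first dichotomy these two invariants differ, because $\langle\phi,\sigma^{1/2}\phi\rangle<\langle\phi,\sigma\phi\rangle^{1/2}$.
\end{proof}

\end{document}
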